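# Efficient estimation of volatility functionals, and jump removal from asynchronous data, under infinite variation jumps with finitely many arbitrary activity indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jacod and Todorov estimated the integrated volatility of a regularly sampled scalar Itô semimartingale at the efficient rate, with twice the efficient variance, when the jumps have finitely many activity indices lying on an arithmetic grid. We consider a $d$-dimensional process whose spot characteristic exponent is suitably regular in time. Its jumps have finitely many unknown indices, placed anywhere below 2, up to a remainder of index less than 1. The observations are noise-free and may be irregular and asynchronous. Their times are known slightly in advance, have mesh at most $\Delta_n$, and cluster at most logarithmically. We construct substitutes for the products of neighbouring increments of the continuous martingale part. Weighted sums of these substitutes, and integrals of $C^2$ functions of their local averages, match their unobservable counterparts up to $o_P(\sqrt{\Delta_n})$. This recovers the Hayashi–Yoshida estimator of the continuous part. Under regular sampling it gives a central limit theorem with the efficient variance for the integrated covariance matrix. If the spot covariance $c$ is an Itô semimartingale, it also gives one for $\int_0^t g(c_s)\,ds$ with $g$ of class $C^3$.

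AMS subject classifications: 60F05, 60F17, 60G51, 62M09.

Keywords: Asynchronous Observations, Efficient Estimation, Infinite Variation Jumps, Itô Semimartingale, Jump Activity, Volatility Functional.

## 1 Introduction

Let $X$ be a $d$-dimensional Itô semimartingale with continuous martingale part $X^c$ and spot covariance matrix $c_t$. From discrete observations on $[0,T]$, with a mesh at most $\Delta_n\to0$, we wish to estimate
$$C_t=\int_0^tc_s\,ds\qquad\text{and more generally}\qquad V(g)_t=\int_0^tg(c_s)\,ds .$$
The second family includes the quarticity, which enters confidence intervals for $C_t$, as well as integrated betas and correlations. Our concern is the case where the jumps of $X$ have infinite variation.

The starting point is Theorem 4 of Jacod and Todorov [11]. There $d=1$, the sampling is regular, and the small jumps behave like a superposition of stable ones with indices $\beta_1>\dots>\beta_M$. The numbers $2-\beta_m$ must be multiples of some $\rho$, a lower bound for $\rho$ must be known, and $C_T$ must be positive. The theorem gives an estimator of $C_T$ with rate $1/\sqrt{\Delta_n}$ and twice the efficient variance.

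Two questions arise. Can nonlinear functionals $V(g)$ be estimated efficiently in such a model? The efficient estimators of Jacod and Rosenbaum [9] need jumps of activity less than 1. And can the rate be kept when the components of $X$ are observed at different, irregular times? The method of [11] subtracts consecutive increments of equal length, which is then impossible. To our knowledge both questions were open.

We answer them with one construction. We assume that the spot characteristic exponent is regular in time and has a finite expansion in powers of the frequency, and that the sampling times are known slightly in advance and do not cluster too much. These are Assumptions (R), (M) and (S) below. The first two are implied by Assumption (A) of [11], and nothing is required of the spacing or the number of the indices. The results are as follows.

* We compute from the data a substitute for each product of neighbouring increments of $X^c$. In weighted sums, and in integrals of $C^2$ functions of local averages, the substitution costs only $o_P(\sqrt{\Delta_n})$ (Theorem 4). In particular we recover the Hayashi–Yoshida estimator of $X^c$.
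* Under regular sampling, we obtain functional central limit theorems with the efficient variance for $C$ and, when $c$ is an Itô semimartingale and $g$ is $C^3$, for $V(g)$ (Theorem 5). The case $d=1$, $g(x)=x$ halves the variance in Theorem 4 of [11] and removes the three restrictions listed above.

The use of characteristic functions, and the removal of the jump bias by comparing several frequencies, come from [10, 11]. We change both steps. The logarithm of the local empirical characteristic function is replaced by a Newton step around a recursively updated pilot, a version of the classical one-step method. It treats one pair of increments at a time, so it needs neither a common grid nor symmetrization. The iterated de-biasing is replaced by one linear filter across frequencies, chosen from the data. Annihilating unknown geometric sequences by a filter is the idea behind Prony's method and the Shanks transform [19], and our criterion is a regularized form of Capon's [3]. The point that matters for nonlinear $g$ is that this filter removes the bias of the *spot* covariance in $L^1(dt)$, and not only its integral.

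Section 2 contains the setting and a review of earlier work. The initial estimators are defined in Section 3, the main results are in Section 4, and Section 5 contains the proofs.

## 2 Estimating volatility functionals: a review

### 2.1 The general setting

The process $X$ is defined on $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, under the usual conditions. Its spot characteristics $(b_t,c_t,F_t)$ are progressively measurable, and $X^c_t=\int_0^t\sigma_s\,dW_s$, where $W$ is a $d$-dimensional Brownian motion and $c=\sigma\sigma^*$. We write $|\cdot|$ for Euclidean norms and set
$$\psi_t(\xi)=\mathrm i\,\xi\cdot b_t-\tfrac12\,\xi\cdot c_t\xi+\int\big(e^{\mathrm i\xi\cdot x}-1-\mathrm i\,\xi\cdot x1_{\{|x|\le1\}}\big)F_t(dx),\qquad G_t(\xi)=\int(1-\cos\xi\cdot x)\,F_t(dx).$$
With $e_1,\dots,e_d$ the canonical basis, only the directions in $\mathcal E=\{e_p\}\cup\{e_p+e_q:p<q\}$ will be used.

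**Assumption (R).** *There are $\beta\in[1,2)$, $r\in(0,1)$, stopping times $\tau_k\uparrow\infty$ and constants $\Gamma_k$ such that*
$$t<\tau_k\ \Rightarrow\ |b_t|+|c_t|+\int(|x|^\beta\wedge1)\,F_t(dx)\le\Gamma_k, \tag{2.1}$$
*and, for all $0\le s\le t$, $\lambda\ge1$ and $e\in\mathcal E$,*
$$\mathbb E\big(|\psi_t(\lambda e)-\psi_s(\lambda e)|^2\,1_{\{t<\tau_k\}}\big)\le\Gamma_k\big(\lambda^4(t-s)+\lambda^{2r}\big). \tag{2.2}$$

A related condition on the time increments of the exponent appears in [15]. For the central limit theorem with nonlinear $g$ we also need the volatility assumption of [9].

**Assumption (V).** *The process $c$ is an Itô semimartingale. In its Grigelionis representation the drift and diffusion coefficients are locally bounded. Along a localizing sequence, the jump coefficient $\tilde\delta$ satisfies $|\tilde\delta(t,z)|^2\wedge1\le J_k(z)$, with $J_k$ deterministic and integrable for the intensity of the driving Poisson measure.*

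### 2.2 Some known results

A function of a symmetric matrix $x$ is differentiated in the $d^2$ entries after composition with $x\mapsto(x+x^*)/2$. Put
$$\mathcal Dg(x)=\sum_{p,q,p',q'}\partial^2_{pq,p'q'}g(x)\,(x^{pp'}x^{qq'}+x^{pq'}x^{qp'}),\qquad \mathcal Vg(x)=\sum_{p,q,p',q'}\partial_{pq}g(x)\,\partial_{p'q'}g(x)\,(x^{pp'}x^{qq'}+x^{pq'}x^{qp'}).$$
We shall use two theorems about the continuous process $X^c$ sampled at the times $i\Delta_n$. Let $C^\circ$ be its realized covariance and let $c$ be locally bounded. The arrow $\Longrightarrow$ denotes functional stable convergence in law, and all limits below are, conditionally on $\mathcal F$, continuous centered Gaussian martingales.

**(K1)** ([7], Theorem 5.4.2.) *We have $\Delta_n^{-1/2}(C^\circ-C)\Longrightarrow\mathcal Z$, where the conditional covariance of $\mathcal Z^{pq}_t$ and $\mathcal Z_t^{p'q'}$ is $\int_0^t(c_s^{pp'}c_s^{qq'}+c_s^{pq'}c_s^{qp'})\,ds$.*

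**(K2)** ([9], Theorem 3.2.) *Assume (V), let $g$ be $C^3$ with compact support, and let $k_n^2\Delta_n\to0$ and $k_n^3\Delta_n\to\infty$. With $c^\circ_s=(C^\circ_{s+k_n\Delta_n}-C^\circ_s)/(k_n\Delta_n)$,*
$$\frac1{\sqrt{\Delta_n}}\Big(\Delta_n\sum_{i=0}^{[t/\Delta_n]-k_n}\Big(g-\frac{\mathcal Dg}{2k_n}\Big)(c^\circ_{i\Delta_n})-V(g)_t\Big)\Longrightarrow\mathcal Z(g)_t,$$
*where $\mathcal Z(g)_t$ has conditional variance $\int_0^t\mathcal Vg(c_s)\,ds$.*

Following [9, 11], we call an estimator *efficient* when it has these limits. The justification is the convolution theorem of [4] for continuous stochastic volatility models.

Truncation of the increments preserves both results when the jump activity is less than 1. Beyond 1 it leaves a bias larger than $\sqrt{\Delta_n}$ [16]. Moreover, no estimator reaches the rate $1/\sqrt{\Delta_n}$ uniformly over a nonparametric class of jumps of activity greater than 1 [8], so some structure is necessary.

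With one stable-like index and $d=1$, efficient estimators of $C_T$ were given in [10] for symmetric jumps, and by Boniece, Figueroa-López and Han [1] for asymmetric jumps of index less than $8/5$. Several indices are treated in [11], and by Mies [18] for Lévy processes. Noisy observations are considered in [12]. Infinite variation jumps have also been studied for the spot volatility [2] and for the volatility of volatility and the leverage [15], where the rates are slower.

For asynchronous observations of a continuous process, Hayashi and Yoshida [5, 6] sum the products of all overlapping increments and prove a stable central limit theorem. Jumps have been handled in this setting by truncation [13, 17], which meets the obstacle just described.

### 2.3 Additional assumptions

The structural assumption on the jumps is pathwise.

**Assumption (M).** *For almost every $\omega$ there are an integer $M\ge0$, distinct reals $\beta_1,\dots,\beta_M<2$, a real $r'<1$ and integrable real functions $a^{m,e}$ on $[0,T]$, all of which may depend on $\omega$, such that for each $e\in\mathcal E$*
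$$\int_0^T\Big|G_t(\lambda e)-\sum_{m=1}^Ma^{m,e}_t\lambda^{\beta_m}\Big|\,dt=O(\lambda^{r'})\qquad\text{as }\lambda\to\infty .$$

The coefficients may vanish or be negative, so each component of $X$ can have its own indices.

Component $p$ is observed at times $0=T(n,p,0)<T(n,p,1)<\cdots$, which increase to infinity. Write $\ell_n=\log(1/\Delta_n)$.

**Assumption (S).** *There are a deterministic sequence $\Delta_n\to0$ and a constant $K$ such that:*

1. *$T(n,p,k+1)-T(n,p,k)\le\Delta_n$;*
2. *no time interval of length $\Delta_n$ contains more than $K\ell_n^K$ observation times;*
3. *$T(n,p,k)\wedge(t+3\Delta_n)$ is $\mathcal F_t$-measurable for every $t\ge0$.*

The third condition is a form of the strong predictability of [6]. It holds for deterministic times, and for times independent of $X$ once they are included in $\mathcal F_0$. For example, Poisson schemes independent of $X$ with intensities proportional to $n$ satisfy (S) with $\Delta_n=(\log n)^2/n$. For this one modifies the scheme after time $T$, and on an $\mathcal F_0$-measurable event whose probability tends to 0.

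The next statement connects (R) and (M) with the usual formulation. Let $\mathfrak p$ be a Poisson random measure with compensator $\mathfrak q=dt\otimes Q(dz)$, and let
$$X_t=X_0+\int_0^tb'_s\,ds+\int_0^t\sigma_s\,dW_s+\delta*(\mathfrak p-\mathfrak q)_t+\delta'*\mathfrak p_t. \tag{2.3}$$

**Proposition 1.** *Let $r\in(0,1)$, $\beta\in[1,2)$, distinct $\beta_1,\dots,\beta_M\in(0,\beta]$ and stopping times $\tau_k\uparrow\infty$ be given. Suppose that there are constants $\Gamma_k$ and bounded nonnegative functions $\phi_k,\phi_k'$ with $\int(\phi_k^\beta+\phi'_k)\,dQ<\infty$ such that the following conditions hold.*

*(i) For $t<\tau_k$ we have $|b'_t|+|c_t|\le\Gamma_k$, $|\delta(t,z)|\le\phi_k(z)$ and $|\delta'(t,z)|^r\wedge1\le\phi'_k(z)$.*

*(ii) Each of the processes $U=b'$, $c$, $\delta(\cdot,z)/\phi_k(z)$ satisfies $\mathbb E(|U_t-U_s|^21_{\{t<\tau_k\}})\le\Gamma_k(t-s)$ for $s\le t$.*

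*(iii) For $t<\tau_k$, $e\in\mathcal E$ and $y\in(0,1]$, and for measurable processes with $|\tilde a^{m,e}_t|\le\Gamma_k$,*
$$\Big|Q(\{z:|e\cdot\delta(t,z)|>y\})-\sum_{m=1}^M\tilde a_t^{m,e}y^{-\beta_m}\Big|\le\Gamma_ky^{-r}.$$

*Then (R) and (M) hold.*

**Remark 2.** Assumption (A) of [11] implies these conditions with $d=1$. The only one not explicitly part of (A) is (ii) for $c$. It holds because, before $\tau_k$, the process $\sigma$ is bounded and is an Itô semimartingale with bounded characteristics.

The proposition also covers jump parts $\sum_m\int\gamma^m_{s-}\,dS^m_s$. Here the $S^m$ are independent multivariate stable processes with arbitrary indices and spectral measures, and the $\gamma^m$ are matrix-valued Itô semimartingales with locally bounded characteristics. One puts the jumps of $S^m$ of size at most 1 into $\delta$ and the others into $\delta'$.

## 3 Initial Estimators

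Choose reals $u_n>0$ and integers $L_n$ such that
$$\ell_n^Ku_n\to0\ \text{ for all }K,\qquad L_n\to\infty,\qquad \frac{L_n+\log(1/u_n)}{\ell_n}\to0, \tag{3.1}$$
for instance $u_n=e^{-\sqrt{\ell_n}}$ and $L_n=\lceil\sqrt{\ell_n}\,\rceil$. The frequencies are
$$\lambda_l=2^{-l}u_n/\sqrt{\Delta_n},\qquad 0\le l\le2L_n .$$

An *observation interval* of component $p$ is an interval $I=(T(n,p,k-1),T(n,p,k)]$. Its length is $|I|$, and $\Delta_IX^p$ is the corresponding increment. A *cell* $\alpha=(p,I,q,J)$, of type $(p,q)$ with $p\le q$, consists of observation intervals $I$ of $p$ and $J$ of $q$ whose union has diameter at most $2\Delta_n$. We set
$$s_\alpha=\inf(I\cup J),\qquad t_\alpha=\sup(I\cup J),\qquad D_\alpha=I\cap J,\qquad \Pi_\alpha=\Delta_IX^{c,p}\,\Delta_JX^{c,q}.$$
The cell is *overlapping* if $D_\alpha\ne\emptyset$, and *diagonal* if $p=q$ and $I=J$. It belongs to *slot* $i$ if $i\Delta_n\le s_\alpha<(i+1)\Delta_n$, in which case $t_\alpha<(i+3)\Delta_n$. We label the cells of each slot in lexicographic order, adding empty cells for which all variables vanish. By (S), the data $p,I,q,J$ of a cell of slot $i$ are then $\mathcal F_{i\Delta_n}$-measurable.

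Let $\mathcal A^{pq}_t$ be the set of overlapping cells of type $(p,q)$ with $t_\alpha\le t$. Their sets $D_\alpha$ partition an interval $(0,t']$ with $t-\Delta_n\le t'\le t$. The symmetric matrix with entries
$$C^{\circ,pq}_t=\sum_{\alpha\in\mathcal A^{pq}_t}\Pi_\alpha$$
is the Hayashi–Yoshida estimator of the unobserved process $X^c$. Under regular sampling it is the realized covariance of Section 2.2.

Fix one of the frequencies $\lambda$, and for $p<q$ put
$$\theta^{pp}_t=\lambda^{-2}\psi_t(\lambda e_p),\qquad \theta^{pq}_t=\lambda^{-2}\big(\psi_t(\lambda e_p+\lambda e_q)-\psi_t(\lambda e_p)-\psi_t(\lambda e_q)\big).$$
Then
$$-2\operatorname{Re}\theta_t^{pp}=c_t^{pp}+B_t^{pp}(\lambda),\qquad-\operatorname{Re}\theta_t^{pq}=c_t^{pq}+B_t^{pq}(\lambda), \tag{3.2}$$
where the *spot bias* $B_t(\lambda)$ is the symmetric matrix with entries
$$B^{pp}_t(\lambda)=2\lambda^{-2}G_t(\lambda e_p),\qquad B^{pq}_t(\lambda)=\lambda^{-2}\big(G_t(\lambda e_p+\lambda e_q)-G_t(\lambda e_p)-G_t(\lambda e_q)\big).$$

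We estimate $\theta$ recursively on blocks of length $w=(3+[1/(\lambda\Delta_n)])\Delta_n$. A cell is in *block* $j$ if $jw\le s_\alpha<(j+1)w$. Start with pilots $\tilde\theta_0=\tilde\theta_1=0$. For a cell in block $j$, let
$$A_\alpha=e^{\mathrm i\lambda\Delta_IX^p-\lambda^2|I|\tilde\theta_j^{pp}},\qquad A'_\alpha=e^{\mathrm i\lambda\Delta_JX^q-\lambda^2|J|\tilde\theta_j^{qq}},$$
$$U_\alpha=|D_\alpha|\,\tilde\theta^{pq}_j+\frac1{\lambda^2}\begin{cases}A_\alpha-1&\text{if }\alpha\text{ is diagonal,}\\ A_\alpha A'_\alpha\,e^{-\lambda^2|D_\alpha|\tilde\theta_j^{pq}}-A_\alpha-A'_\alpha+1&\text{otherwise.}\end{cases} \tag{3.3}$$
The pilot is updated by
$$\tilde\theta^{pq}_{j+2}=\operatorname{proj}\Big(\sum U_\alpha\Big/\sum|D_\alpha|\Big). \tag{3.4}$$
Both sums run over the overlapping cells of type $(p,q)$ in block $j$, and proj is the projection onto the complex disc of radius $\ell_n$ centered at 0. These cells end before $(j+2)w$, so $\tilde\theta_j$ is $\mathcal F_{jw}$-measurable and $U_\alpha$ uses only observations made up to time $t_\alpha$.

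Finally, for $\lambda=\lambda_l$, we define
$$Y_\alpha(l)=\begin{cases}-2\operatorname{Re}U_\alpha&\text{if }\alpha\text{ is diagonal,}\\-\operatorname{Re}U_\alpha&\text{otherwise,}\end{cases}\qquad\qquad \widehat C^{pq}_t(l)=\sum_{\alpha\in\mathcal A_t^{pq}}Y_\alpha(l). \tag{3.5}$$
With a zero pilot, a diagonal cell would give $2(1-\cos\lambda\Delta_IX^p)/\lambda^2$, a bounded version of the squared increment. The pilot removes the bias due to the curvature of the exponential, including the part caused by asymmetric jumps.

**Theorem 3.** *Assume (R), (S) and (3.1). Then*
$$\max_{0\le l\le2L_n}\ \sup_{t\le T}\Big|\widehat C_t(l)-C^\circ_t-\int_0^tB_s(\lambda_l)\,ds\Big|=o_P\big(u_n^{2/3}\sqrt{\Delta_n}\big).$$

The main statistical error $C^\circ-C$ is thus the same at all frequencies. Differences between frequencies reveal the bias with a precision better than $\sqrt{\Delta_n}$.

## 4 Efficient Estimators

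For $\pi=(\pi_0,\dots,\pi_{L_n})\in\mathbb R^{L_n+1}$, consider the positive definite quadratic form
$$\Phi_n(\pi)=\sum_{l=0}^{L_n-1}\int_0^T\Big|\sum_{k=0}^{L_n}\pi_k\big(\widehat C_t(k+l+1)-\widehat C_t(k+l)\big)\Big|^2dt+u_n\Delta_n|\pi|^2. \tag{4.1}$$
Let $\hat\pi$ minimize it under the constraint $\sum_k\pi_k=1$. If $\Sigma_n$ is the matrix of $\Phi_n$, then $\hat\pi=\Sigma_n^{-1}\mathbf 1/(\mathbf 1^*\Sigma_n^{-1}\mathbf 1)$. Our final statistics are
$$Y_\alpha=\sum_{k=0}^{L_n}\hat\pi_kY_\alpha(k),\qquad \widehat C_t=\sum_{k=0}^{L_n}\hat\pi_k\widehat C_t(k). \tag{4.2}$$
No feature of the jumps enters their definition.

For spot estimation we take a deterministic window $v_n$ satisfying, for some $K$ and all large $n$,
$$\ell_n^{-K}\sqrt{\Delta_n}\le v_n\le\ell_n^K\sqrt{\Delta_n}. \tag{4.3}$$
For $s\le T-v_n$ we set
$$\hat c_s=\frac{\widehat C_{s+v_n}-\widehat C_s}{v_n},\qquad c^\circ_s=\frac{C^\circ_{s+v_n}-C^\circ_s}{v_n}.$$

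Below, $\mathcal O$ is a deterministic open convex set of symmetric matrices which almost surely contains the closure of $\{c_s:s\le T\}$. The whole space is always a valid choice. Functions on $\mathcal O$ are extended by 0, and no growth condition is imposed on them.

**Theorem 4.** *Assume (R), (M), (S) and (3.1).*

*(a) Let $\gamma_\alpha$ be real weights, possibly depending on $n$, such that $|\gamma_\alpha|\le K\ell_n^K$ for a constant $K$ and $\gamma_\alpha$ is $\mathcal F_{i\Delta_n}$-measurable when $\alpha$ is in slot $i$. Then*
$$\sup_{t\le T}\Big|\sum_{\alpha:\,t_\alpha\le t}\gamma_\alpha(Y_\alpha-\Pi_\alpha)\Big|=o_P\big(u_n^{1/3}\sqrt{\Delta_n}\big).$$
*In particular $\sup_{t\le T}|\widehat C_t-C^\circ_t|=o_P(u_n^{1/3}\sqrt{\Delta_n})$.*

*(b) If (4.3) holds and $g$ is $C^2$ on $\mathcal O$, then*
$$\sup_{t\le T-v_n}\Big|\int_0^t\big(g(\hat c_s)-g(c^\circ_s)\big)\,ds\Big|=o_P\big(u_n^{1/3}\sqrt{\Delta_n}\big).$$

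Since $u_n^{1/3}$ is smaller than every negative power of $\ell_n$, these errors are $o_P(n^{-1/2})$ for the Poisson schemes of Section 2.3. Hence, whenever the Hayashi–Yoshida estimator of $X^c$ satisfies a stable central limit theorem at a rate $1/\sqrt{\Delta_n}$, up to powers of $\ell_n$, the estimator $\widehat C$ satisfies the same one. Sufficient conditions on the sampling scheme are given in [6].

Under regular sampling the limits are explicit. Take integers $k_n$ such that $v_n=k_n\Delta_n$ satisfies (4.3) and $k_n\sqrt{\Delta_n}\to0$, for instance $k_n=[1/(\ell_n\sqrt{\Delta_n})]$, and put
$$\widehat V(g)_t=\Delta_n\sum_{i=0}^{[t/\Delta_n]-k_n}\Big(g-\frac{\mathcal Dg}{2k_n}\Big)(\hat c_{i\Delta_n}). \tag{4.4}$$

**Theorem 5.** *Assume (R), (M) and (3.1), and let all components be observed at the times $i\Delta_n$.*

*(a) On $[0,T]$ we have $\Delta_n^{-1/2}(\widehat C-C)\Longrightarrow\mathcal Z$, with $\mathcal Z$ as in (K1).*

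*(b) If in addition (V) holds and $g$ is $C^3$ on $\mathcal O$, then on $[0,T]$*
$$\frac1{\sqrt{\Delta_n}}\big(\widehat V(g)-V(g)\big)\Longrightarrow\mathcal Z(g).$$
*Conditionally on $\mathcal F$, the limit is a continuous centered Gaussian martingale with variance $\int_0^t\mathcal Vg(c_s)\,ds$.*

*(c) If $f$ is continuous on $\mathcal O$ and $t\le T$, then $\Delta_n\sum_{i=0}^{[t/\Delta_n]-k_n}f(\hat c_{i\Delta_n})\to V(f)_t$ in probability. In particular the variances in (a) and (b) can be estimated consistently.*

**Remark 6.** For $d=1$, under Assumption (A) of [11] alone, part (a) gives the variance $2\int_0^Tc_s^2\,ds$. Theorem 4 of [11] gives $4\int_0^Tc_s^2\,ds$, and also needs its Assumption (B), a lower bound on $\rho$, and $C_T>0$.

By part (b), the quarticity is estimated with variance $8\int_0^Tc_s^4\,ds$. If $c^{11}$ is bounded away from 0 on $[0,T]$, the integrated beta $\int_0^Tc_s^{12}/c_s^{11}\,ds$ is estimated with variance $\int_0^T\big(c_s^{11}c_s^{22}-(c_s^{12})^2\big)/(c_s^{11})^2\,ds$. These are the variances of the model without jumps. The same filter $\hat\pi$ serves for every $g$.

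**Remark 7.** The theorems concern a fixed process $X$. We claim no uniformity over the indices, and (3.1) is an asymptotic condition rather than a practical tuning rule. Microstructure noise and sampling times that violate (S) are not covered. Under irregular sampling we prove equivalence with statistics of $X^c$, but do not assert that those statistics have minimal variance.

## 5 Proofs

We write $\Delta,L,v,\ell$ for $\Delta_n,L_n,v_n,\ell_n$, and $\|\cdot\|_m$ for the norm of $L^m(\mathbb P)$. The constant $K$ changes from line to line, and $x\lesssim y$ means $x\le K\ell^Ky$. All estimates hold for $n$ large. Neither $K$ nor the threshold on $n$ depends on the frequency, the times, or the indices of cells, slots and blocks. Note that $L\lesssim1$ and that each slot has $\lesssim1$ cells.

Stopping $X$ at $\tau_k$ multiplies its spot characteristics by $1_{\{t<\tau_k\}}$. This preserves (M) and changes none of our statistics on $\{\tau_k>T\}$. For convergence in probability we may therefore assume the following, with $H(t)=t+\mathbb P(\tau_k\le t)$.

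**Assumption (SR).** *For all $s\le t$, $\lambda\ge1$ and $e\in\mathcal E$,*
$$|c_t|\le K,\qquad|\psi_t(\lambda e)|\le K\lambda^2,\qquad G_t(\lambda e)\le K\lambda^\beta,$$
$$\|\psi_t(\lambda e)-\psi_s(\lambda e)\|_2^2\le K\big(\lambda^4(H(t)-H(s))+\lambda^{2r}\big).$$

This assumption is in force until the last step of the proof of Theorem 4. Dividing the last inequality by $\lambda^4$, taking real parts and letting $\lambda\to\infty$ gives
$$\|c_t-c_s\|_2^2\le K(H(t)-H(s)). \tag{5.1}$$

### 5.1 Estimates

Fix $\lambda=\lambda_l$ and put $u=\lambda\sqrt\Delta\le u_n$. By (3.1), for each $\varepsilon>0$ we eventually have $u\ge\Delta^\varepsilon$ for all $l\le 2L$. Consequently
$$|\theta_t|\le K,\qquad\|\theta_t-\theta_s\|_2^2\le K(H(t)-H(s)+\Delta),\qquad\Delta\lambda^\beta\le u^6,\qquad\frac1\lambda\le w\le\frac2\lambda. \tag{5.2}$$

A family $(\zeta_\alpha)$ is called *centered* if, for $\alpha$ in slot $i$, the variable $\zeta_\alpha$ is $\mathcal F_{(i+3)\Delta}$-measurable and $\mathbb E(\zeta_\alpha\mid\mathcal F_{i\Delta})=0$. This property survives multiplication by bounded $\mathcal F_{i\Delta}$-measurable weights.

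**Lemma 8.** *Let $m\in\{2,4\}$ and let $(\zeta_\alpha)$ be centered with $\|\zeta_\alpha\|_m\le x$. If $s'-s\ge\Delta$, then*
$$\Big\|\sup_{s\le t\le s'}\Big|\sum_{s<t_\alpha\le t}\zeta_\alpha\Big|\,\Big\|_m\lesssim x\sqrt{(s'-s)/\Delta}.$$

**Proof.** Multiply $\zeta_\alpha$ by $1_{\{s<t_\alpha\le s'\}}$. At most $K(s'-s)/\Delta$ slots then contribute. Within each residue class of $i$ modulo 3, the sums over slots are martingale differences, with norms $\lesssim x$. The Burkholder and Minkowski inequalities give the stated bound for the maximal partial sum over complete slots.

For a given $t$, the sum in the statement differs from such a partial sum by parts of at most three slots. The maximum over $i$ of $\sum_{\alpha\text{ in slot }i}|\zeta_\alpha|$ has norm $\lesssim x((s'-s)/\Delta)^{1/m}$, which is small enough. $\square$

Define
$$\Lambda_\alpha=\begin{cases}\mathrm i\lambda^{-1}\Delta_IX^{c,p}-\frac12\big(\Pi_\alpha-\int_{D_\alpha}c^{pp}_y\,dy\big)&\text{if }\alpha\text{ is diagonal,}\\[2pt] -\big(\Pi_\alpha-\int_{D_\alpha}c_y^{pq}\,dy\big)&\text{otherwise.}\end{cases}$$
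This family is centered, and $\|\Lambda_\alpha\|_2\le K\sqrt\Delta/\lambda$. For a slot $i$ contained in block $j$, set
$$\varepsilon_i=|\theta_{i\Delta}-\tilde\theta_j|,\qquad\kappa_i=H((i+3)\Delta)-H(i\Delta).$$
The projection in (3.4) ensures $\varepsilon_i\lesssim1$, and $\kappa_i\ge3\Delta$.

**Lemma 9.** *For every cell $\alpha$ of slot $i$,*
$$U_\alpha=\int_{D_\alpha}\theta_y^{pq}\,dy+\Lambda_\alpha+\eta'_\alpha+\rho'_\alpha. \tag{5.3}$$
*Here $(\eta'_\alpha)$ is centered with $\|\eta'_\alpha\|_2\lesssim u\Delta$, and*
$$|\rho'_\alpha|\le\bar\rho_\alpha+Ku^2\Delta\,\varepsilon_i^2,\qquad\|\bar\rho_\alpha\|_1\le Ku\Delta\sqrt{\kappa_i},\qquad\|\bar\rho_\alpha\|_2\le K\Delta\sqrt{\kappa_i}. \tag{5.4}$$

**Proof.** 1) Put $s=i\Delta$ and $t=s+3\Delta$. Let $h$ be an $\mathcal F_s$-measurable step function of time, with values in $\mathcal E\cup\{0\}$ and vanishing outside $(s,t]$.

For $e\in\mathcal E\cup\{0\}$ write $\theta_y(e)=\lambda^{-2}\psi_y(\lambda e)$. Thus $\theta_y(0)=0$, $\theta_y(e_p)=\theta^{pp}_y$ and $\theta_y(e_p+e_q)=\theta_y^{pp}+\theta_y^{qq}+\theta_y^{pq}$. Define $\tilde\theta_j(e)$ from $\tilde\theta_j$ by the same formulas, and let
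$$\Theta=\int_s^t\theta_y(h_y)\,dy,\qquad\tilde\Theta=\int_s^t\tilde\theta_j(h_y)\,dy,\qquad U(h)=\tilde\Theta+\lambda^{-2}\Big(e^{\mathrm i\lambda\int_s^th\cdot dX-\lambda^2\tilde\Theta}-1\Big).$$
By (3.3), $U_\alpha=U(e_p1_I)$ for a diagonal cell. For any other cell,
$$U_\alpha=U(e_p1_I+e_q1_J)-U(e_p1_I)-U(e_q1_J). \tag{5.5}$$

2) For $y\in[s,t]$ let
$$N_y=\int_s^yh\cdot dX^c,\qquad Z_y=\exp\Big(\mathrm i\lambda\int_s^yh\cdot dX-\int_s^y\psi_z(\lambda h_z)\,dz\Big).$$
The process $Z$ is bounded by (SR). With $\mu$ the jump measure of $X$ and $\nu$ its compensator, Itô's formula gives
$$Z_y=1+\mathrm i\lambda\int_s^yZ_-\,dN+N'_y,\qquad N'_y=\int_s^y\!\!\int Z_{z-}\big(e^{\mathrm i\lambda h_z\cdot x}-1\big)(\mu-\nu)(dz,dx).$$
Since $\int|e^{\mathrm i\xi\cdot x}-1|^2F_z(dx)=2G_z(\xi)$, we have $\|N'_y\|_2^2\le K\Delta\lambda^\beta\le Ku^6$. Also $d\langle N\rangle_y\le K\,dy$. The Itô isometry then yields, successively,
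$$\|Z_y-1\|_2\le Ku,\qquad\|Z_y-1-\mathrm i\lambda N_y\|_2\le Ku^2,\qquad\Big\|\,\mathrm i\lambda\int_s^t(Z_--1-\mathrm i\lambda N)\,dN+N'_t\Big\|_2\le Ku^3 .$$
Denote the variable in the last norm by $\lambda^2\eta''$. It has zero $\mathcal F_s$-conditional mean, and $\|\eta''\|_2\le Ku\Delta$. As $2\int_s^t N\,dN=N_t^2-\langle N\rangle_t$, we get
$$\lambda^{-2}(Z_t-1)=\mathrm i\lambda^{-1}N_t-\tfrac12\big(N_t^2-\langle N\rangle_t\big)+\eta''. \tag{5.6}$$

3) Write $R=\Theta-\tilde\Theta=R_0+R_1$, where
$$R_0=\int_s^t\big(\theta_s(h_y)-\tilde\theta_j(h_y)\big)\,dy .$$
Then $R_0$ is $\mathcal F_s$-measurable and $|R_0|\le K\Delta\varepsilon_i$. Moreover $|R_1|\le K\chi$, where $\chi=\int_s^t|\theta_y-\theta_s|\,dy$. By (5.2), $\chi\le K\Delta$ and $\|\chi\|_2\le K\Delta\sqrt{\kappa_i}$.

The exponential in $U(h)$ equals $Z_te^{\lambda^2R}$, so
$$U(h)=\Theta+\lambda^{-2}(Z_t-1)+(Z_t-1)R_0+\Big[(Z_t-1)R_1+\lambda^{-2}Z_t\big(e^{\lambda^2R}-1-\lambda^2R\big)\Big]. \tag{5.7}$$
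The term $(Z_t-1)R_0$ has zero conditional mean and $L^2$ norm $\lesssim u\Delta$, and we add it to $\eta''$. Since $\lambda^2|R|\lesssim u^2$, we have $\lambda^2|R|\le1$ for large $n$. The bracket is therefore at most
$$K\big(|Z_t-1|+u^2\big)\chi+Ku^2\Delta\,\varepsilon_i^2 .$$
The first summand satisfies the two bounds on $\bar\rho_\alpha$ in (5.4), by the Cauchy–Schwarz inequality and by the boundedness of $Z$ respectively.

For a diagonal cell, (5.6) and (5.7) give (5.3). For any other cell we use (5.5). The terms $\mathrm i\lambda^{-1}N_t$ cancel, the quadratic terms combine into $\Lambda_\alpha$, and the terms $\Theta$ combine into $\int_{D_\alpha}\theta^{pq}_y\,dy$. $\square$

The error of the pilot enters (5.4) only through its square. This makes the recursion (3.4) a contraction.

**Lemma 10.** *We have $\mathbb E\sum_{t_\alpha\le T}|\rho'_\alpha|\lesssim u\sqrt\Delta$.*

**Proof.** Let $x_j=\|\tilde\theta_j-\theta_{jw}\|_2$ and $\bar\kappa_j=H((j+2)w)-H(jw)\ge2w$. For a slot $i$ in block $j$,
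$$\kappa_i\le\bar\kappa_j,\qquad\|\varepsilon_i\|_2\le x_j+K\sqrt{\bar\kappa_j}.$$

The sets $D_\alpha$ occurring in (3.4) are disjoint, lie in $(jw,(j+2)w]$ and cover $(jw+\Delta,(j+1)w]$. The denominator in (3.4) is thus at least $w/2$. For large $n$ the disc contains $\theta^{pq}_{(j+2)w}$, so the projection can only decrease the distance to it. By (5.3),
$$|\tilde\theta^{pq}_{j+2}-\theta^{pq}_{(j+2)w}|\le\frac2w\Big(\int_{jw}^{(j+2)w}|\theta_y-\theta_{(j+2)w}|\,dy+\Big|\sum(\Lambda_\alpha+\eta'_\alpha)\Big|+\sum|\rho'_\alpha|\Big).$$
We bound the three contributions in $L^2$:

* the first is at most $K\sqrt{\bar\kappa_j}$, by (5.2);
* the second is $\lesssim w^{-1}(\sqrt\Delta/\lambda)\sqrt{w/\Delta}=1/(\lambda\sqrt w)\le\sqrt w$, by Lemma 8;
* the third is $\lesssim\sqrt{\bar\kappa_j}+u^2x_j$, by (5.4) and $\varepsilon_i^2\lesssim\varepsilon_i$.

Since $\ell^Ku_n^2\to0$ for every $K$, it follows that for large $n$
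$$x_{j+2}^2\le K\ell^K\bar\kappa_j+\tfrac12x_j^2 .$$
Now $x_0,x_1\le K$ and $\sum_{jw\le T}\bar\kappa_j\le2H(T+1)$. Hence $\sum_{jw\le T}x_j^2\lesssim1$.

Similarly $\sum_{i\Delta\le T}\kappa_i\le3H(T+1)$, so $\sum_{i\Delta\le T}\sqrt{\kappa_i}\le K/\sqrt\Delta$. Using (5.4) once more,
$$\mathbb E\sum_{t_\alpha\le T}|\rho'_\alpha|\lesssim u\Delta\sum_{i\Delta\le T}\sqrt{\kappa_i}+u^2w\sum_{jw\le T}(x_j^2+\bar\kappa_j)\lesssim u\sqrt\Delta+u^2w .$$
Finally $u^2w\le2u^2/\lambda=2u\sqrt\Delta$. $\square$

### 5.2 Proof of Theorem 3

Take real parts in (5.3) and use (3.2). For every cell and every $l\le 2L$ we obtain
$$Y_\alpha(l)=\Pi_\alpha+\int_{D_\alpha}B^{pq}_y(\lambda_l)\,dy+\eta_\alpha(l)+\rho_\alpha(l), \tag{5.8}$$
where $(\eta_\alpha(l))$ is centered and
$$\|\eta_\alpha(l)\|_2\lesssim u_n\Delta,\qquad\mathbb E\sum_{t_\alpha\le T}|\rho_\alpha(l)|\lesssim u_n\sqrt\Delta. \tag{5.9}$$
Let $\Upsilon_t(l)$ be the symmetric matrix with entries $\sum_{\alpha\in\mathcal A_t^{pq}}\eta_\alpha(l)$. By Lemma 8,
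$$\Big\|\sup_{t\le T}|\Upsilon_t(l)|\,\Big\|_2\lesssim u_n\sqrt\Delta. \tag{5.10}$$

Sum (5.8) over $\mathcal A_t^{pq}$. The sets $D_\alpha$ cover $(0,t]$ except for an interval of length at most $\Delta$, and $B$ is bounded. So for each $l$ the supremum in Theorem 3 has expectation $\lesssim u_n\sqrt\Delta$. There are $2L+1\lesssim1$ values of $l$, and $\ell^Ku_n^{1/3}\to0$ for all $K$. The theorem follows. $\square$

### 5.3 Proofs for the efficient estimators

Put $a_n=\sqrt{u_n\Delta}$. The next lemma is the only place where (M) is used.

**Lemma 11.** *We have*
$$|\hat\pi|=O_P(1),\qquad\int_0^T\Big|\sum_{k=0}^L\hat\pi_kB_t(\lambda_k)\Big|\,dt=O_P(a_n).$$

**Proof.** 1) Let $\Omega_n$ be the event on which the left side in Theorem 3 is at most $u_n^{2/3}\sqrt\Delta$. Then $\mathbb P(\Omega_n)\to1$. Let
$$\xi_n=|\hat\pi|+a_n^{-1}\int_0^T\Big|\sum_k\hat\pi_kB_t(\lambda_k)\Big|\,dt .$$
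It suffices to show that $\sup_n\xi_n1_{\Omega_n}<\infty$ almost surely. We fix an $\omega$ for which (M) holds and consider only those $n$ with $\omega\in\Omega_n$. In this proof $K$ and the threshold on $n$ may depend on $\omega$.

By (M) there are integrable matrix-valued functions $f^m$ such that
$$B_t(\lambda)=\sum_{m=1}^M\lambda^{\beta_m-2}f^m_t+B'_t(\lambda),\qquad\int_0^T|B'_t(\lambda)|\,dt\le K\lambda^{r'-2}$$
for large $\lambda$. We discard those $m$ for which $f^m=0$ almost everywhere. The primitives $\bar f^m_t=\int_0^tf^m_y\,dy$ are then nonzero in $L^2[0,T]$.

The numbers $z_m=2^{2-\beta_m}$ are distinct and greater than 1, and $\lambda_l^{\beta_m-2}=\lambda_0^{\beta_m-2}z_m^l$. Since $r'<1$, (3.1) gives $\int_0^T|B'_t(\lambda_l)|\,dt\le u_n\sqrt\Delta$ for large $n$ and all $l\le2L$. Hence, for large $n$, we have $L\ge M$ and
$$\widehat C_t(l)=C^\circ_t+\sum_{m=1}^M\lambda_0^{\beta_m-2}z_m^l\bar f^m_t+R_t(l),\qquad\sup_{t\le T}|R_t(l)|\le\frac{a_n}L. \tag{5.11}$$

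2) Let $\pi^\star$ be the vector of coefficients of the polynomial $\prod_{m=1}^M(z-z_m)/(1-z_m)$, completed by zeros. It satisfies the constraint, and its nonzero entries do not depend on $n$. In $\Phi_n(\pi^\star)$ the process $C^\circ$ cancels in the differences, and the geometric terms in (5.11) are annihilated. Therefore
$$\Phi_n(\hat\pi)\le\Phi_n(\pi^\star)\le Ka_n^2 .$$
The penalty in (4.1) is $a_n^2|\pi|^2$. So $|\hat\pi|\le K$ and $\sum_k|\hat\pi_k|\le K\sqrt L$. Furthermore, each of the $L$ integrals in $\Phi_n(\hat\pi)$ is at most $Ka_n^2$.

3) Put $y_m=\lambda_0^{\beta_m-2}\sum_k\hat\pi_kz_m^k$. Inserting (5.11) in the first $M$ of these integrals gives
$$\Big\|\sum_{m=1}^Mz_m^l\,(z_m-1)\,y_m\,\bar f^m\Big\|_{L^2[0,T]}\le Ka_n,\qquad l=0,\dots,M-1 .$$
The Vandermonde matrix $(z_m^l)$ is invertible and does not depend on $n$. Hence $(z_m-1)\,|y_m|\,\|\bar f^m\|_{L^2[0,T]}\le Ka_n$, that is, $|y_m|\le Ka_n$ for every $m$. We conclude that
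$$\int_0^T\Big|\sum_k\hat\pi_kB_t(\lambda_k)\Big|\,dt\le\sum_m|y_m|\int_0^T|f^m_t|\,dt+K\sqrt L\,u_n\sqrt\Delta\le Ka_n .\qquad\square$$

**Proof of Theorem 4.** 1) Since $\sum_k\hat\pi_k=1$, (5.8) gives
$$Y_\alpha-\Pi_\alpha=\sum_k\hat\pi_k\eta_\alpha(k)+\hat\rho_\alpha,\qquad\hat\rho_\alpha=\sum_k\hat\pi_k\rho_\alpha(k)+\int_{D_\alpha}\sum_k\hat\pi_kB^{pq}_y(\lambda_k)\,dy .$$
The sets $D_\alpha$ of a given type are disjoint. By (5.9) and Lemma 11,
$$\sum_{t_\alpha\le T}|\hat\rho_\alpha|=O_P(a_n). \tag{5.12}$$
The vector $\hat\pi$ is not adapted, but it can be taken out of the sums over cells:
$$\Big|\sum_{t_\alpha\le t}\gamma_\alpha(Y_\alpha-\Pi_\alpha)\Big|\le|\hat\pi|\sum_k\Big|\sum_{t_\alpha\le t}\gamma_\alpha\eta_\alpha(k)\Big|+K\ell^K\sum_{t_\alpha\le T}|\hat\rho_\alpha| .$$
By Lemma 8, the supremum over $t$ of the sum over $k$ has expectation $\lesssim u_n\sqrt\Delta$. So the right side is $O_P(\ell^Ka_n)$, uniformly in $t$. This proves (a). With (4.3) it also gives, for some $K$,
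$$\sup_{s\le T-v}|\hat c_s-c^\circ_s|=O_P\big(\ell^K\sqrt{u_n}\big). \tag{5.13}$$

2) Let $\bar c_s=(C_{s+v}-C_s)/v$ and $c^\flat_s=c_{(s-3\Delta)^+}$. Up to an error $K\Delta$, the entry $(p,q)$ of $C^\circ_t-C_t$ is the sum over $\mathcal A^{pq}_t$ of the variables $\Pi_\alpha-\int_{D_\alpha}c^{pq}_y\,dy$. These form a centered family with $L^4$ norms at most $K\Delta$.

Lemma 8, applied on $[jv,(j+2)v]$, shows that the supremum of $|c^\circ_s-\bar c_s|$ over $s\in[jv,(j+1)v]$ has $L^4$ norm $\lesssim\sqrt{\Delta/v}\lesssim\Delta^{1/4}$. There are at most $T/v\lesssim\Delta^{-1/2}$ such intervals, hence
$$\mathbb E\sup_{s\le T-v}|c^\circ_s-\bar c_s|^4\lesssim\sqrt\Delta. \tag{5.14}$$
By (5.1), $\|\bar c_s-c^\flat_s\|_2^2\le K\big(H(s+v)-H((s-3\Delta)^+)\big)$. The integral of this bound over $[0,T-v]$ is at most $Kv$. Together with the $L^4$ bound on each interval, this gives
$$\int_0^{T-v}\|c^\circ_s-c_s^\flat\|_2^2\,ds\lesssim\sqrt\Delta. \tag{5.15}$$

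3) Suppose that $g$ is $C^2$ with compact support on the space of all symmetric matrices. Put
$$\mu_s(k)=\frac{\Upsilon_{s+v}(k)-\Upsilon_s(k)}v,\qquad\mu_s=\sum_k\hat\pi_k\mu_s(k),\qquad\mu^\star_s=\sum_k|\mu_s(k)| .$$
Then $|\mu_s|\le|\hat\pi|\,\mu^\star_s$, and Lemma 8 gives
$$\|\mu_s^\star\|_2\lesssim u_n\sqrt{\Delta/v}\lesssim u_n\Delta^{1/4}. \tag{5.16}$$
By step 1, $\hat c_s=c^\circ_s+\mu_s+\nu_s$, where $\nu^{pq}_s$ is $v^{-1}$ times the sum of $\hat\rho_\alpha$ over $\mathcal A^{pq}_{s+v}\setminus\mathcal A^{pq}_s$. Each cell contributes to $\nu_s$ for a set of times $s$ of length at most $v$. So (5.12) yields $\int_0^{T-v}|\nu_s|\,ds=O_P(a_n)$.

Since $g$ and $\nabla g$ are Lipschitz,
$$\big|g(\hat c_s)-g(c^\circ_s)-\nabla g(c^\flat_s)\cdot\mu_s\big|\le K\big(|\nu_s|+|\mu_s|^2+|\mu_s|\,|c^\circ_s-c^\flat_s|\big).$$
By (5.15), (5.16), Lemma 11 and the Cauchy–Schwarz inequality, the integral of the right side over $[0,T-v]$ is $O_P(a_n)$.

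It remains to treat the linear term. For a fixed $k$, let
$$\zeta_j=\int_{jv}^{(j+1)v}\nabla g(c^\flat_s)\cdot\mu_s(k)\,ds .$$
A cell with $s<t_\alpha\le s+v$ lies in a slot $i$ with $(s-3\Delta)^+\le i\Delta<s+v$. Hence $\mu_s(k)$ has zero conditional mean given $\mathcal F_{(s-3\Delta)^+}$, and it is $\mathcal F_{s+v+3\Delta}$-measurable. It follows that $\zeta_j$ has zero conditional mean given $\mathcal F_{(jv-3\Delta)^+}$ and is $\mathcal F_{(j+2)v+3\Delta}$-measurable.

As $v\ge6\Delta$, the $\zeta_j$ are martingale differences within each residue class of $j$ modulo 3. By (5.16), $\|\zeta_j\|_2\lesssim vu_n\Delta^{1/4}$. Doob's inequality shows that their maximal partial sum over $(j+1)v\le T-v$ has $L^2$ norm $\lesssim\sqrt v\,u_n\Delta^{1/4}\lesssim u_n\sqrt\Delta$.

The integral over a last, incomplete interval is at most $K\sup_{t\le T}|\Upsilon_t(k)|$, which is controlled by (5.10). Multiplying by $\hat\pi_k$ and summing over $k$, we get
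$$\sup_{t\le T-v}\Big|\int_0^t\nabla g(c^\flat_s)\cdot\mu_s\,ds\Big|=O_P(a_n).$$
This proves (b) for compactly supported $g$.

4) By localization, the conclusions obtained so far hold under (R) in place of (SR), namely (a), (b) for compactly supported $g$, and the following consequences of (5.13) and (5.14):
$$\sup_{s\le T-v}|\hat c_s-c^\circ_s|=o_P(u_n^{1/3}),\qquad\sup_{s\le T-v}|c^\circ_s-\bar c_s|=o_P(1). \tag{5.17}$$

For a general $g$ we use spatial localization, as in [14]. Choose compact convex sets $\mathcal K_m$ with union $\mathcal O$, each contained in the interior of the next. Let $g_m$ have compact support, be as smooth as $g$, and agree with $g$ near $\mathcal K_{m+1}$. The events
$$\Omega^m=\{c_s\in\mathcal K_m\text{ for almost all }s\le T\}$$
satisfy $\mathbb P(\Omega^m)\uparrow1$. On $\Omega^m$ we have $\bar c_s\in\mathcal K_m$ by convexity. By (5.17), outside a subset of $\Omega^m$ of vanishing probability, all the $\hat c_s$ and $c^\circ_s$ then belong to $\mathcal K_{m+1}$, where $g=g_m$. Apply the result to $g_m$ and let $m\to\infty$. $\square$

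**Proof of Theorem 5.** Regular sampling satisfies (S). Part (a) follows from Theorem 4(a) and (K1).

For the other parts, note that $\hat c_s$ and $c^\circ_s$ are now constant on each interval $[i\Delta,(i+1)\Delta)$. For bounded $f$, the sum $\Delta\sum_{i=0}^{[t/\Delta]-k_n}f(\hat c_{i\Delta})$ therefore differs from $\int_0^{(t-v)^+}f(\hat c_s)\,ds$ by at most $K\Delta$. The same is true with $c^\circ$.

Let $g$ be $C^3$ with compact support, and let $V^\circ(g)$ be the statistic (4.4) computed from $c^\circ$. The function $\mathcal Dg$ is Lipschitz and $1/k_n\lesssim\sqrt\Delta$. By Theorem 4(b) and (5.17),
$$\sup_{t\le T}|\widehat V(g)_t-V^\circ(g)_t|\le o_P(\sqrt\Delta)+\frac K{k_n}\sup_{s\le T-v}|\hat c_s-c^\circ_s|=o_P(\sqrt\Delta).$$
Our choice of $k_n$ satisfies the conditions of (K2), so (b) holds for this $g$.

For a general $g$, take $g_m$ and $\Omega^m$ as in step 4 above. On $\Omega^m$ we have $V(g)=V(g_m)$, and $\mathcal Z(g)$ and $\mathcal Z(g_m)$ have the same conditional law. Also $\widehat V(g)=\widehat V(g_m)$ outside a subset of $\Omega^m$ of vanishing probability. Stable convergence may be restricted to the event $\Omega^m\in\mathcal F$, and letting $m\to\infty$ gives (b).

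For (c), the same localization reduces the claim to a continuous $f$ with compact support. By (5.17) we may then replace $\hat c_s$ by $\bar c_s$. Finally $\bar c_s\to c_s$ for almost every $s$ by Lebesgue's differentiation theorem, and dominated convergence applies. $\square$

### 5.4 Proof of Proposition 1

We work before $\tau_k$ and drop the index $k$. The measure $F_t$ is the image of $Q$ under $\delta+\delta'$, restricted to $\mathbb R^d\setminus\{0\}$, and
$$b_t=b'_t+\int\big((\delta+\delta')1_{\{|\delta+\delta'|\le1\}}-\delta\big)\,dQ .$$
The last integrand is bounded in norm by $K(\phi'+1_{\{\phi>1/2\}})$, and $|\delta+\delta'|^\beta\wedge1\le K(\phi^\beta+\phi')$. This gives (2.1).

Next, with $\delta=\delta(t,z)$ and $\delta'=\delta'(t,z)$,
$$\psi_t(\xi)=\mathrm i\,\xi\cdot b'_t-\tfrac12\xi\cdot c_t\xi+\int\big(e^{\mathrm i\xi\cdot\delta}-1-\mathrm i\,\xi\cdot\delta\big)\,dQ+\int e^{\mathrm i\xi\cdot\delta}\big(e^{\mathrm i\xi\cdot\delta'}-1\big)\,dQ. \tag{5.18}$$
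For $|\xi|\ge1$ the last integral is at most $2|\xi|^r\int\phi'\,dQ$ in modulus. The gradient of $x\mapsto e^{\mathrm i\xi\cdot x}-1-\mathrm i\,\xi\cdot x$ is bounded by $|\xi|^2|x|$. So the increment of the first integral between $s$ and $t$ is at most
$$|\xi|^2\int\phi(z)^2\,\frac{|\delta(t,z)-\delta(s,z)|}{\phi(z)}\,Q(dz).$$
Since $\int\phi^2\,dQ<\infty$, condition (ii) and Minkowski's inequality give (2.2).

For (M) we use the cut-off argument from the proof of Lemma 7 in [11]. Fix $e\in\mathcal E$ and let $\bar F(y)=Q(|e\cdot\delta(t,\cdot)|>y)$, so that $\bar F(y)\le Ky^{-\beta}$. Let $\lambda\ge1$ and $\zeta\in(0,1]$. Replacing $|e\cdot\delta|$ by $|e\cdot\delta|\wedge\zeta$ changes $\int(1-\cos\lambda e\cdot\delta)\,dQ$ by at most $2\bar F(\zeta)$. By (5.18) and Fubini's theorem,
$$G_t(\lambda e)=\int_0^\zeta\lambda\sin(\lambda y)\,\bar F(y)\,dy+O(\zeta^{-\beta}+\lambda^r).$$
Put $\chi_m=\int_0^\infty y^{-\beta_m}\sin y\,dy$. Integration by parts gives $|\int_x^\infty y^{-\beta_m}\sin y\,dy|\le2x^{-\beta_m}$. Hence, by (iii),
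$$G_t(\lambda e)=\sum_{m=1}^M\chi_m\,\tilde a^{m,e}_t\lambda^{\beta_m}+O\big(\zeta^{-\beta}+\lambda\zeta^{1-r}+\lambda^r\big),$$
uniformly in $t<\tau_k$. With $\zeta=\lambda^{-1/(1+\beta-r)}$ the error is $O(\lambda^{r'})$, where $r'=r\vee\frac\beta{1+\beta-r}<1$. Since almost surely $\tau_k>T$ for some $k$, (M) follows. $\square$

## References

[1] Boniece, B.C., J.E. Figueroa-López and Y. Han (2024). Efficient integrated volatility estimation in the presence of infinite variation jumps via debiased truncated realized variations. *Stochastic Processes and their Applications* **176**. arXiv:2209.10128.

[2] Boniece, B.C., J.E. Figueroa-López and T. Zhou (2025). Debiased kernel estimation of spot volatility in the presence of infinite variation jumps. arXiv:2510.14285.

[3] Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. *Proceedings of the IEEE* **57**, 1408–1418.

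[4] Clément, E., S. Delattre and A. Gloter (2013). An infinite dimensional convolution theorem with applications to the efficient estimation of the integrated volatility. *Stochastic Processes and their Applications* **123**, 2500–2521.

[5] Hayashi, T. and N. Yoshida (2005). On covariance estimation of non-synchronously observed diffusion processes. *Bernoulli* **11**, 359–379.

[6] Hayashi, T. and N. Yoshida (2011). Nonsynchronous covariation process and limit theorems. *Stochastic Processes and their Applications* **121**, 2416–2454.

[7] Jacod, J. and P. Protter (2012). *Discretization of Processes*. Springer, Berlin.

[8] Jacod, J. and M. Reiß (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Annals of Statistics* **42**, 1131–1144.

[9] Jacod, J. and M. Rosenbaum (2013). Quarticity and other functionals of volatility: efficient estimation. *Annals of Statistics* **41**, 1462–1484.

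[10] Jacod, J. and V. Todorov (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *Annals of Statistics* **42**, 1029–1069.

[11] Jacod, J. and V. Todorov (2016). Efficient estimation of integrated volatility in presence of infinite variation jumps with multiple activity indices. In *The Fascination of Probability, Statistics and their Applications*. Springer. (Numbering refers to the preprint of March 15, 2015.)

[12] Jacod, J. and V. Todorov (2018). Limit theorems for integrated local empirical characteristic exponents from noisy high-frequency data with application to volatility and jump activity estimation. *Annals of Applied Probability* **28**, 511–576.

[13] Koike, Y. (2014). An estimator for the cumulative co-volatility of asynchronously observed semimartingales with jumps. *Scandinavian Journal of Statistics* **41**, 460–481.

[14] Li, J., V. Todorov and G. Tauchen (2017). Adaptive estimation of continuous-time regression models using high-frequency data. *Journal of Econometrics* **200**, 36–47.

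[15] Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

[16] Mancini, C. (2011). The speed of convergence of the threshold estimator of integrated variance. *Stochastic Processes and their Applications* **121**, 845–855.

[17] Mancini, C. and F. Gobbi (2012). Identifying the Brownian covariation from the co-jumps given discrete observations. *Econometric Theory* **28**, 249–273.

[18] Mies, F. (2020). Rate-optimal estimation of the Blumenthal–Getoor index of a Lévy process. *Electronic Journal of Statistics* **14**, 4165–4206.

[19] Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. *Journal of Mathematics and Physics* **34**, 1–42.
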